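# SwiftAgg+ Revisited: Proving Privacy in Secure Aggregation with One Polynomial Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the SwiftAgg+ theorem of Jahani-Nezhad, Maddah-Ali, Li, and Caire. A server aggregates the models of $N$ users, of whom at most $D$ drop out and at most $T$ collude with it. Whenever $K+T+D$ divides $N$, the theorem provides a perfectly private scheme with normalized server load $1+\frac TK$, normalized per-user load at most $1+\frac{T+D}{K}$, and $\frac N2(K+T+D+1)$ links. The original proof of privacy expands a mutual information along a tree of user groups, with the help of six lemmas. We replace it by one division with remainder. The remainders are one-time padded, and together with the information that the coalition is allowed to have, they determine everything that it receives.

## I. Introduction

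In federated learning, a server repeatedly needs the sum of the models that its users have trained on private data. Secure aggregation [3] delivers this sum and hides everything else, even when some users fail to respond and others cooperate with the server.

In [1], Jahani-Nezhad, Maddah-Ali, Li, and Caire introduce SwiftAgg+, which extends their SwiftAgg [2]. A similar grouping appears in CodedSecAgg [4]. The users exchange polynomial shares [5], [6] inside small groups, and sums of shares travel up a tree of groups. Correctness and the loads follow from interpolation and counting, so the difficulty lies in privacy. The proof in [1] visits the colluding users from the leaves to the root. At each of them, it compares the noise in the incoming messages with the noise already observed lower in the tree.

With a single group, the scheme is the classical addition of shared secrets [7]–[9], and the classical simulation argument applies (see [10], [11]). That argument rebuilds the coalition's view from uniform noise and the output. It rests on two properties of the sharing: any $T$ shares are uniform, and $T$ shares together with the secret determine the sharing polynomial.

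Information-theoretic aggregation has also been studied with dropouts in [12], [13], and over hierarchical wireless networks in [14]. In [15], Sun determines the capacity for a complete network without dropouts. Security is proved there by showing that the coalition's view is determined by symbols whose noise has full rank. For the trade-off between loads and links, we know of no earlier proof other than that of [1].

In this paper, we prove the full trade-off. We keep the architecture of [1] and the classical idea of rebuilding the view, and we simplify the argument in two ways.

1. **The tree plays no role in privacy.** We hand the coalition the shares of *all* surviving users at its evaluation points. Every partial sum that it receives is a function of these shares, so no dependence between messages has to be examined.
2. **No privacy property of secret sharing is needed.** We put the noise in the $T$ lowest coefficients and divide by a polynomial of degree $T$ that vanishes at the coalition's points. The noise passes unchanged into the remainder. This one identity, (7) below, replaces both properties used in the classical argument, and it requires no rank computation.

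The tools are not new. Treating shares as residues comes from Chinese-remainder secret sharing [16], [17]. Placing the secret in the leading coefficients is familiar from the coset description of ramp schemes (see, e.g., [18]). Our contribution is to combine them with the first observation into a short proof of the theorem of [1]. Table I compares the proofs.

**Table I.** Proofs of privacy.

| Proof | Scope | Supporting statements | Method |
|---|---|---|---|
| Classical | one group | two properties of the sharing | simulation |
| SwiftAgg [2] | $K=1$, chain of groups | privacy of Shamir sharing, six lemmas | entropy bounds along the chain |
| SwiftAgg+ [1] | any $K$, any tree | privacy of ramp sharing, six lemmas | entropy bounds along the tree |
| Section VI-C | any $K$, any tree | none | simulation from one identity |

**Notation:** We write $[n]=\{1,\dots,n\}$, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. Boldface polynomials have vector coefficients, and the zero polynomial has degree $-\infty$. For a monic scalar polynomial $P$, the remainder $\mathbf F \bmod P$ is taken in each coordinate. It is linear in $\mathbf F$, has degree less than $\deg P$, and agrees with $\mathbf F$ at the roots of $P$.

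## II. Problem Formulation

We use the model of [1]. Fix integers $T,D\ge0$, $N>T+D$ and $\ell\ge2$, and a prime $p$ with
$$N(\ell-1)<p\le 2N(\ell-1).$$
Such a prime exists by Bertrand's postulate. User $n\in[N]$ holds a model $\mathbf W_n\in\{0,\dots,\ell-1\}^L\subseteq\mathbb F_p^L$. By the choice of $p$, a sum of models over $\mathbb F_p$ determines their integer sum. The joint distribution of the models is arbitrary.

User $n$ also holds uniform randomness $\mathbf Z_n$. These variables are mutually independent and jointly independent of the models. Links are private and noiseless. A user computes each message from its model, its randomness, and the messages that it has already received.

The users in a set $\mathcal D$ with $|\mathcal D|\le D$ drop out and send nothing. The others are called *surviving*. The users in a set $\mathcal T$ with $|\mathcal T|\le T$ are *semi-honest*: they obey the protocol, but pool what they know with the server. Both sets are fixed, are not known in advance, and may intersect. Put $\mathcal H=[N]\setminus(\mathcal D\cup\mathcal T)$ and
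$$\mathcal W=(\mathbf W_n)_{n\notin\mathcal T},\qquad 
\mathcal C=\Big(\sum_{n\in\mathcal H}\mathbf W_n,\ (\mathbf W_k,\mathbf Z_k)_{k\in\mathcal T}\Big).$$
Let $\mathcal M$ consist of all messages addressed to the server or to a user in $\mathcal T$. A secure aggregation scheme must meet two requirements, for all $\mathcal D$, all $\mathcal T$, and every distribution of the models.

**1. Correctness:** The messages that reach the server determine $\sum_{n\notin\mathcal D}\mathbf W_n$.

**2. Privacy Constraint:**
$$I(\mathcal W;\mathcal M\mid\mathcal C)=0.\tag{1}$$

**Definition 1 (Communication loads).** $R_{\rm server}$ is the number of symbols of $\mathbb F_p$ that the server receives, divided by $L$. $R_{\rm user}$ is the total number of symbols that the users send, divided by $NL$. Both are taken in the limit superior as $L\to\infty$.

**Definition 2 (Communication graph).** The vertices are the users and the server. Two vertices are adjacent if the scheme sends a message between them for some admissible $\mathcal D$. As in the examples of [1], an edge may be idle in a particular run.

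## III. Main Results

The first statement is Theorem 1 of [1].

**Theorem 1.** *For all $N>T+D$, some secure aggregation scheme achieves*
$$R_{\rm server}=1+\frac{T}{N-T-D},\qquad R_{\rm user}\le 1+\frac{T+D}{N-T-D}.\tag{2}$$

*Proof.* Take $K=N-T-D$ in Theorem 2 below. ∎

The comparisons with the cut-set bounds, Theorems 2 and 3 of [1], follow from it.

**Corollary 1.** *Express the loads (2) in bits by multiplying them by $\log_2p$, and let $N\to\infty$.*

1. *If $T=o(N)$ and $N-D=\Theta(N)$, the server load is at most $1+o(1)$ times the worst-case lower bound $\log_2(N(\ell-1)+1)$.*
2. *If $T,D=o(N)$, the per-user load is at most $(1+o(1))\log_\ell(\ell N)$ times the lower bound $\log_2\ell$ for independent uniform models.*

*Proof.* See Section VI-B. ∎

*Remark 1:* The condition $N-D=\Theta(N)$ is printed as $N-D=\mathcal O(N)$ in [1]. We read it as $\Theta(N)$ because the comparison needs $T/(N-T-D)\to0$.

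The general result is Theorem 4 of [1].

**Theorem 2.** *Let $K\ge1$ be an integer such that $K+T+D$ divides $N$. Then some secure aggregation scheme achieves*
$$R_{\rm server}=1+\frac TK,\qquad R_{\rm user}\le1+\frac{T+D}{K},\tag{3}$$
*and its communication graph has $\frac N2(K+T+D+1)$ edges.*

*Proof.* Section V gives the scheme and proves correctness. Section VI-A counts the symbols and edges, and Section VI-C proves (1). ∎

*Remark 2:* In [1], the loads are defined through the entropies of the messages and evaluated by counting symbols. Entropy in base $p$ is at most length, so (2) and (3) are upper bounds under that definition too. For $T\ge1$, every message to the server in our scheme is uniform, so the equalities are preserved as well.

## IV. Illustrative Example

Let $N=8$, $K=2$ and $T=D=1$. Users $1,\dots,4$ occupy positions $1,\dots,4$ of one group, and users $5,\dots,8$ occupy the same positions of another. User $n$ cuts its model into two halves and forms
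$$\mathbf F_n(x)=\mathbf Z_n+\mathbf W_{n,1}x+\mathbf W_{n,2}x^2 .$$
It gives $\mathbf F_n(t)$ to position $t$ of its group. At each position, the sum of the shares passes from the first group to the second, is added to the shares held there, and goes to the server.

Suppose that user 3 drops out. The server still obtains $\mathbf F=\sum_{n\ne3}\mathbf F_n$ at $x=1,2,4$, and hence the aggregate.

Suppose also that user 6, at position 2, is semi-honest, so that $\mathcal H=\{1,2,4,5,7,8\}$. Division by $x-2$ leaves the remainders
$$\mathbf Y_n=\mathbf Z_n+2\mathbf W_{n,1}+4\mathbf W_{n,2},\qquad n\in\mathcal H,$$
which are jointly uniform whatever the models are. User 6 receives $\mathbf Y_5$, $\mathbf Y_7$, $\mathbf Y_8$ and $\mathbf Y_1+\mathbf Y_2+\mathbf Y_4$. The server learns
$$\mathbf F(x)=\mathbf F_6(x)+\sum_{n\in\mathcal H}\mathbf Y_n+(x-2)\sum_{n\in\mathcal H}\mathbf W_{n,1}+(x^2-4)\sum_{n\in\mathcal H}\mathbf W_{n,2}.$$
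Their joint view is therefore a function of $\mathcal C$ and independent noise.

## V. The Aggregation Scheme

The scheme is SwiftAgg+ [1], with the coefficients reordered in Step 2 and a selection rule added in Step 5. Put $\nu=K+T+D$ and $m=\lceil L/K\rceil$.

**1) Grouping:** Divide the users into groups of size $\nu$, and place the groups at the vertices of any rooted tree. The members of each group occupy *positions* $1,\dots,\nu$, and $(\gamma,t)$ denotes the user at position $t$ of group $\gamma$. Since $\nu\le N<p$, the positions are distinct elements of $\mathbb F_p$.

**2) Encoding:** User $n$ pads its model with zeros and cuts it into $K$ blocks in $\mathbb F_p^m$. These are the coefficients of a polynomial $\mathbf W_n(x)$ of degree less than $K$. Its randomness is a uniform polynomial $\mathbf Z_n(x)$ of degree less than $T$, also with coefficients in $\mathbb F_p^m$. It forms
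$$\mathbf F_n(x)=\mathbf Z_n(x)+x^T\,\mathbf W_n(x).\tag{4}$$

**3) Intra-Group Sharing:** For every $t\in[\nu]$, each surviving user $n$ gives the share $\mathbf F_n(t)$ to position $t$ of its group. It keeps the share for its own position.

**4) Inter-Group Aggregation:** Proceed from the leaves to the root. A surviving user $(\gamma,t)$ is *ready* if it has received a message from position $t$ of every child group of $\gamma$. A ready user adds these messages and all the shares that it holds, obtaining $\mathbf S_{(\gamma,t)}$. Unless $\gamma$ is the root, it sends this sum to position $t$ of the parent group. Other users send nothing in this step.

**5) Communication with the Server:** Each ready user of the root group announces itself by sending one fixed symbol to the other members of that group. The $K+T$ ready users of this group with the smallest positions then send their sums to the server.

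*Remark 3:* The selection rule makes the server load exact even when fewer than $D$ positions are affected by dropouts. In [1], all ready users of the root group transmit, and only the $K+T$ sums that the server needs are counted. The announcements require no separate messages: the root group can perform Step 3 after hearing from its children and append them to the shares.

We now check correctness. Which users are ready, and thus who sends to whom, depends only on $\mathcal D$. Let $\mathcal N_\gamma$ be the set of surviving users in group $\gamma$ and its descendants. By induction from the leaves, every ready user holds
$$\mathbf S_{(\gamma,t)}=\sum_{n\in\mathcal N_\gamma}\mathbf F_n(t).\tag{5}$$
At least $\nu-D=K+T$ positions have no dropout in any group, and all users at such positions are ready. The server therefore receives exactly $K+T$ values, at distinct points, of
$$\mathbf F(x)=\sum_{n\notin\mathcal D}\mathbf F_n(x).\tag{6}$$
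Since $\deg\mathbf F<K+T$, these values determine $\mathbf F$. By (4), its coefficients of $x^T,\dots,x^{T+K-1}$ are the blocks of $\sum_{n\notin\mathcal D}\mathbf W_n$.

## VI. Theoretical Analysis

The counts and cut-set arguments of Sections VI-A and VI-B follow [1] and are included for completeness. The new argument is in Section VI-C.

### A. Communication Loads and Number of Active Connections

The server receives $(K+T)m$ symbols. A user sends at most $\nu-1$ shares and one sum, each of $m$ symbols, and at most $\nu-1$ announcement symbols. Dividing by $L$ and letting $L\to\infty$ gives (3).

There are $N(\nu-1)/2$ links inside the groups. Each user also has one upward link, to the parent group or to the server. The total is $N(\nu+1)/2$. All links between users are used when nobody drops out. The link from a root user to the server is used when $D$ other members of the root group drop out.

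### B. Proof of Corollary 1

For the lower bounds, consider any correct scheme with $\mathcal D=\emptyset$. Under a suitable distribution of the models, the aggregate is uniform on $\{0,\dots,N(\ell-1)\}^L$. The server's messages determine it, so they carry at least $L\log_2(N(\ell-1)+1)$ bits.

For independent uniform models, fix the models and randomness of all users other than $n$. The messages sent by user $n$ then determine all other messages, hence the aggregate, and hence $\mathbf W_n$. They therefore carry at least $L\log_2\ell$ bits.

Under the respective hypotheses, the loads in (2) are at most $1+o(1)$. Moreover,
$$\log_2p-1\le\log_2(N(\ell-1)+1)\le\log_2(\ell N)=\log_\ell(\ell N)\,\log_2\ell .$$
Both claims follow because $p\to\infty$. ∎

### C. Proof of Privacy

Let $\mathcal A\subseteq[\nu]$ be the set of positions occupied by users in $\mathcal T$. Since $|\mathcal A|\le T$,
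$$P(x)=x^{T-|\mathcal A|}\prod_{t\in\mathcal A}(x-t)$$
is a monic polynomial of degree $T$ that vanishes on $\mathcal A$. For $n\in\mathcal H$, let $\mathbf Y_n=\mathbf F_n\bmod P$. As $\deg\mathbf Z_n<T$, (4) gives
$$\mathbf Y_n=\mathbf Z_n+\big(x^T\mathbf W_n\bmod P\big).\tag{7}$$

**The remainders are independent noise.** Fix any values of all the models and of $(\mathbf Z_k)_{k\in\mathcal T}$. By (7), the tuple $\mathcal Y=(\mathbf Y_n)_{n\in\mathcal H}$ is a translate of the uniform tuple $(\mathbf Z_n)_{n\in\mathcal H}$. It is therefore uniform on the tuples of polynomials of degree less than $T$, whatever values were fixed. Hence $\mathcal Y$ is independent of $(\mathcal W,\mathcal C)$.

**The view $\mathcal M$ is a function of $(\mathcal Y,\mathcal C)$.** The announcements and the pattern of missing messages are fixed by $\mathcal D$. The polynomials $\mathbf F_k$, $k\in\mathcal T$, are determined by $\mathcal C$. Two kinds of messages remain.

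- By Step 3 and (5), a semi-honest user at position $t\in\mathcal A$ receives sums of values $\mathbf F_n(t)$ over fixed sets of surviving users. Each such $n$ lies in $\mathcal T$ or in $\mathcal H$, and in the second case $\mathbf F_n(t)=\mathbf Y_n(t)$.
- The server receives values of $\mathbf F$. The polynomial $\mathbf V=x^T\sum_{n\in\mathcal H}\mathbf W_n(x)$ is determined by $\mathcal C$. Summing (7) over $\mathcal H$ gives $\sum_{n\in\mathcal H}\mathbf Z_n=\sum_{n\in\mathcal H}\mathbf Y_n-(\mathbf V\bmod P)$, so by (4) and (6),
$$\mathbf F=\sum_{n\in\mathcal H}\mathbf Y_n-(\mathbf V\bmod P)+\mathbf V+\sum_{k\in\mathcal T\setminus\mathcal D}\mathbf F_k .$$

The data processing inequality now yields
$$I(\mathcal W;\mathcal M\mid\mathcal C)\le I(\mathcal W;\mathcal Y\mid\mathcal C)=0 .$$
This is (1), and the proof of Theorem 2 is complete. ∎

*Remark 4:* The proof uses only $|\mathcal A|\le T$. Privacy thus holds against every coalition confined to $T$ positions, which may contain as many as $TN/\nu$ users.

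*Remark 5:* The same proof gives the privacy of the unmodified protocol of [1]. There, position $t$ receives $\mathbf G_n(\alpha_t)$, where $\mathbf G_n=\mathbf W_n+x^K\mathbf Z_n$ and the $\alpha_t$ are distinct and nonzero. The reversed polynomial $\mathbf F_n(x)=x^{K+T-1}\mathbf G_n(1/x)$ has the form (4), with the blocks in the opposite order, and
$$\mathbf G_n(\alpha_t)=\alpha_t^{K+T-1}\,\mathbf F_n(\alpha_t^{-1}).$$
It suffices to replace each factor $x-t$ of $P$ by $x-\alpha_t^{-1}$. The number of sums that reach the server does not matter, because the proof rebuilds all of $\mathbf F$.

## VII. Conclusion

We have reproved the loads and the link count of SwiftAgg+ for every admissible $K$, every aggregation tree, and every joint distribution of the models. Correctness takes one interpolation, and privacy takes one division with remainder. The only feature of the routing that matters for privacy is that each user receives values at its own evaluation point, while the server receives values of the total sum.
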